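# Minimax Rates for Spatial Differencing under Weak Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately outcome slopes can be estimated in a normal sample selection model when neighbours share unobserved effects in both equations and selection may be weak. Suppose that the covariates have finite support, the selection indices are in general position, and the equations share a regressor. With $N$ individuals, the worst-case error of every estimator is at least of order $N^{-1/6}$ for any fixed group size of four or more, and at least of order $N^{-1/12}$ for groups of three. For pairs, no polynomial rate is possible. If the support is rich enough, the first two rates are attained on a small fixed neighbourhood of a generic selection model, where we obtain the optimal order of the error at every strength of selection. For bounded covariates and an index with a bounded density, the loss relative to $N^{-1/2}$ is still a power of $N$.

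## 1 Introduction

Taking differences between neighbours removes an additive effect that they share. Klein and Tchuente (2020) carry this idea to the selection model of Heckman (1979), with a sub-location effect in each equation and a bounded number of individuals per location. Under a restriction on the inverse Mills ratio, they state a root-$N$ limit theory for the outcome slope $\delta$. It includes the case where the selection coefficient $\rho$ is zero, and their empirical estimates of $\rho$ are close to zero. As we explain in Section 2, the restriction can be only an approximation. This paper asks what any estimator can achieve without it.

Our main result concerns covariates with finite support, indices in general position, and a regressor common to both equations. The worst-case error is then at least a constant times

$$
r_m(\rho,N)=N^{-1/2}+\min\{|\rho|,\ |\rho|^{1-m}N^{-1/2}\},
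$$

where $m$ depends on the number $n$ of individuals in a sub-location.

| Sub-location size | $m$ | Lower bound at the worst $\rho$ |
|---|---|---|
| $n=2$ | arbitrarily large | slower than every power of $N$ |
| $n=3$ | $6$ | $N^{-1/12}$ |
| any fixed $n\ge4$ | $3$ | $N^{-1/6}$ |

For $n\ge3$ we construct one estimator that attains $r_m$ for all $|\rho|\le1$. It does so on a small fixed neighbourhood of a reference selection model, under a rank condition that we prove is generic for rich enough supports. On such neighbourhoods a third and a fourth neighbour each improve the rate, and further neighbours do not.

To see the mechanism, consider the wages of employed people who live on the same street. Selection shifts their mean wage difference by an amount of order $\rho$, which depends on the unknown distribution of the street's employment effect. It changes cumulants of order $k$ only by $O(|\rho|^k)$. A change in $\delta$ can be hidden by a change in that distribution until we reach the first order at which the model has a restriction free of both effects. We show that this order is exactly $m$.

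The model is also a short panel with fixed effects. For such panels Kyriazidou (1997) matches observations with nearly equal indices, and obtains rates close to $N^{-1/2}$ with a continuous index and smoothness conditions. Chamberlain (2010) shows that the information bound is zero in the two-period probit model, where no outcome equation is observed.

Without group effects, Lee and Chesher (1986) and Rotnitzky et al. (2000) study singular information of the kind that arises at $\rho=0$, and Khan and Nekipelov (2019) study non-uniform inference on the intercept. The closest minimax result we know is Song (2026). He obtains a squared slope risk of order $N^{-2/3}$ in the Gaussian model without group effects, on classes where selection slopes and correlation can be small together. Our bounds are larger and have a different source: they hold even when the selection slopes and the error distribution are known, and exclusion restrictions are allowed.

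Our lower bounds use moment matching for Gaussian mixtures, as in Cai and Low (2011). Our moment conditions are instances of functional differencing (Bonhomme, 2012). The cubic one is related to the Tobit identities of Amemiya (1973) and Honoré (2024). The sextic one is built from the three-particle Baker–Akhiezer function of Chalykh and Veselov (1990).

Section 2 presents the model, the lower bounds and the estimator. Section 3 concludes, and the Appendix contains the remaining proofs.

## 2 Sample Selection Models with Sub-location Effects

We observe $J$ independent and identically distributed locations. Each consists of one sub-location with $n\ge2$ individuals, so $N=nJ$. Within a location,

$$
d_i=1\{z_i'\beta+\theta+\varepsilon_i>0\},\qquad
y_i=x_i'\delta+\gamma+\rho\varepsilon_i+s v_i .\tag{1}
$$

We see $(x_i,z_i,d_i)$ for everyone, and $y_i$ when $d_i=1$. The errors $\varepsilon_i,v_i$ are independent standard normal variables, independent of the covariates and the effects $(\theta,\gamma)$. Put $\sigma^2=\rho^2+s^2$.

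The covariates $(x_i,z_i)\in\mathbb R^p\times\mathbb R^q$ are drawn independently from a fixed distribution with bounded support. We list the individuals in lexicographic order of their covariates, and call this list of covariates the *configuration* $\tau$. The law of $\theta$ given $\tau$ is $\pi_\tau$. The law of $\gamma$ given $(\theta,\tau)$ is unrestricted.

Write $a_i=z_i'\beta$ and $\lambda=\phi/\Phi$, and let $\Phi_i,\phi_i,\lambda_i$ denote values at $a_i+\theta$. For a vector such as $a$, put $a_{ij}=a_i-a_j$.

Assumption I3 of Klein and Tchuente requires $\lambda(a_i+\theta)-\lambda(a_i)$ to be the same for neighbours, with $\theta\ne0$. Since $\lambda$ is strictly convex (Sampford, 1953), this expression is strictly monotone in $a_i$. The assumption therefore forces equal indices, and their differenced Mills ratio is then zero. We do not impose it.

Fix a *reference* $(\beta^0,\pi^0)$ in which each $\pi^0_\tau$ has a density and only finitely many different laws occur. For $\eta>0$, let $\mathcal M_\eta$ be the class of models (1) with

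$$
|\delta|\le1,\quad|\rho|\le1,\quad\tfrac12\le s\le2,\quad
|\beta-\beta^0|\le\eta,\quad\sup_\tau\|\pi_\tau-\pi^0_\tau\|_{TV}\le\eta .
$$

Define $R_N(\rho)=\inf_{\hat\delta}\sup E|\hat\delta-\delta|$, where the supremum is over the models in $\mathcal M_\eta$ with the given $\rho$. The letters $c,C$ denote positive constants that do not depend on $N$, $\rho$ or the model in the class.

### 2.1 Polynomial Differencing

Call a polynomial *invariant* if it is unchanged when one constant is added to all its arguments. These are the polynomials that remove $\gamma$. For $A\subseteq\{1,\dots,n\}$ and a polynomial $P$ in $(\xi_i)_{i\in A}$, define the bounded function

$$
T_AP(\theta)=P(\partial_u)\prod_{i\in A}\Phi(u_i)\Big|_{u_i=a_i+\theta}.
$$

Let $H_r=\exp(r\nabla^2/2)$ be the heat operator on polynomials. It is invertible and preserves degree, invariance and permutation symmetries. Normality gives

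$$
E\big[d_i e^{r_i(\rho\varepsilon_i+sv_i)-\sigma^2r_i^2/2}\mid\theta,\tau\big]=\Phi(a_i+\theta+\rho r_i).
$$

Multiplying over $i\in A$ and differentiating at zero, we obtain

$$
E\Big[\prod_{i\in A}d_i\;(H_{-\sigma^2}P)(\rho\varepsilon+sv)\,\Big|\,\theta,\tau\Big]=T_A[P(\rho\,\cdot)](\theta).\tag{2}
$$

A *family* $\mathbf P=(P_A)$ assigns an invariant polynomial to every subset $A$, with a constant for $A=\emptyset$. Set $T\mathbf P=\sum_AT_AP_A$. By (2), a family with $T\mathbf P\equiv0$ yields a moment condition free of both effects. A permutation acts on families by relabelling sets and variables. Call a family *symmetric* if it is fixed by every permutation that preserves $a$.

**Lemma 1.** *Let $\mathcal F$ be the field generated over $\mathbb R$ by $\theta$ and the functions $e^{b\theta^2+c\theta}$, $b,c\in\mathbb R$. Functions $\Phi_i$ with distinct indices $a_i$ are algebraically independent over $\mathcal F$.*

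**Proof of Lemma 1:** See the Appendix.

**Lemma 2.** *A symmetric family of degree less than $m$ with $T\mathbf P\equiv0$ is zero in each of the following cases:*

*(a) $m=2$;*

*(b) $n=2$ and $m$ is arbitrary;*

*(c) $n=3$ and $m=6$;*

*(d) $m=3$, and either $n=4$ or each sum $a_i+a_j$ determines the unordered pair of values $\{a_i,a_j\}$.*

**Proof of Lemma 2:** For $S\subseteq A$, let $P_{A,S}$ collect the monomials of $P_A$ that involve exactly the variables in $S$. Then $T_AP_{A,S}$ is a polynomial in $\theta$ times

$$
\exp\Big(-|S|\theta^2/2-\theta\sum_{i\in S}a_i\Big)\prod_{i\in A\setminus S}\Phi_i .
$$

The *signature* of $(A,S)$ consists of $|S|$, the sum $\sum_Sa_i$, and the multiset of indices in $A\setminus S$. Distinct exponentials of this form are linearly independent over polynomials. By Lemma 1, the terms with any given signature therefore sum to zero.

Suppose that a signature determines the multiset of indices in $S$. Its pairs $(A,S)$ then form one orbit under the permutations preserving $a$. Their terms are equal by symmetry, so

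$$
T_AP_{A,S}\equiv0.\tag{3}
$$

This applies when $|S|\le1$. It also applies when $|A|\ge n-1$, since the signature then determines the index of the omitted individual, if there is one. Under the sum condition in (d), it applies when $|S|=2$.

The derivatives of $\phi$ are linearly independent. Hence (3) for $|S|\le1$ shows that every $P_A$ vanishes at zero and on the coordinate axes. This proves (a). By invariance it also gives $P_A=0$ for $|A|\le2$, which proves (b). In case (d), only monomials $\xi_i\xi_j$ with $i\ne j$ and $|A|\ge3$ remain, and (3) removes them.

In case (c), only $P=P_{\{1,2,3\}}$ remains. It is invariant and vanishes on the axes, so it vanishes on each plane $\xi_i=\xi_j$. Thus

$$
P=\mathcal VQ,\qquad \mathcal V(\xi)=\xi_{12}\xi_{13}\xi_{23},
$$

with $Q$ invariant. Suppose that $Q\ne0$, and let $Q^*$ be its leading homogeneous part, of degree $r\le2$. The component of $P$ for $S=\{1,2\}$ is $\xi_1\xi_2\xi_{12}Q(\xi_1,\xi_2,0)$. So (3) says that

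$$
Q(\partial_1,\partial_2,0)\,[u_{12}\phi(u_1)\phi(u_2)]=0\quad\text{at }u_i=a_i+\theta .
$$

After division by $\phi_1\phi_2$, the coefficient of $\theta^r$ is $(-1)^ra_{12}Q^*(1,1,0)$. Hence $Q^*(1,1,0)=0$ if $a_1\ne a_2$. If $a_1=a_2$, the same holds because $Q$ is antisymmetric in $\xi_1,\xi_2$.

Likewise $Q^*$ vanishes at $(1,0,1)$ and $(0,1,1)$. As a binary form in $(\xi_{13},\xi_{23})$, it has three distinct projective zeros. This contradicts $r\le2$. ∎

### 2.2 Lower Bounds

**Assumption D1:** The covariates have finite support, and distinct values of $z$ have distinct indices $z'\beta^0$. For some unit vector $\delta_*$, the variable $x'\delta_*$ is a function of $z$.

**Assumption D2:** If $n\ge5$, the sum of two values of $z'\beta^0$, possibly equal, determines those values up to order.

The last part of D1 holds whenever the equations share a regressor. If it fails, the differences in $x$ between individuals with equal $z$ span $\mathbb R^p$, and least squares on such pairs is root-$N$ consistent. Assumption D2 holds for indices in general position. It fails for product designs such as two independent dummies when $n\ge5$.

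**Theorem 1.** *Assume D1 and D2. Let $m=3$ if $n\ge4$, let $m=6$ if $n=3$, and let $m\ge2$ be arbitrary if $n=2$. For every reference and every $\eta>0$, there is $c>0$ such that*

$$
R_N(\rho)\ge c\,r_m(\rho,N)\qquad\text{for all }N\text{ and all }|\rho|\le1 .
$$

*In particular, $\sup_\rho R_N(\rho)\ge cN^{-1/(2m)}$. These bounds hold even if $\beta$, $\rho$ and $s$ are known. Without D2, they hold with $m=2$.*

The alternatives in the proof are absolutely continuous with respect to $\pi^0$, which may be supported on an arbitrarily short interval around zero. A small but fixed departure from Assumption I3 is therefore enough to produce these rates.

For a unit vector $\delta_*$, put $\mu_i=x_i'\delta_*$ and

$$
\Lambda_t\mathbf P(\theta)=\sum_AE\Big[\prod_{i\in A}d_i\;P_A(\varepsilon+t\mu)\,\Big|\,\theta,\tau\Big],
$$

computed at $\beta^0$. Equation (2) with $\rho=1$ and $s=0$ gives $\Lambda_0=TH_1$. The next lemma uses neither D1 nor D2.

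**Lemma 3.** *Fix $m\ge1$. There is $c_0>0$ with the following property. Let $|\rho|\le1/4$ and $0\le t\le1$. Let $h_\tau(\theta)$ and $m_\tau\in\{1,\dots,m\}$ be measurable, with $\|h_\tau\|_\infty\le\min(\eta,1)$ and*

$$
\int(1+h_\tau)\Lambda_t\mathbf P\,d\pi^0_\tau=\int\Lambda_0\mathbf P\,d\pi^0_\tau\tag{4}
$$

*for all families of degree less than $m_\tau$. If $J\,E[(t+\|h_\tau\|_\infty)^2\rho^{2m_\tau}]\le c_0$, then $R_N(\rho)\ge|\rho|t/8$.*

**Proof of Lemma 3:** See the Appendix.

**Proof of Theorem 1:** First move $\delta$ from $0$ to $cJ^{-1/2}\delta_*$ and keep everything else fixed. Even if $(\theta,\gamma,\varepsilon)$ is revealed, the Kullback–Leibler divergence between the samples is at most $Cc^2$. Le Cam's two-point inequality gives $R_N(\rho)\ge cN^{-1/2}$. This settles $\rho=0$ and $|\rho|>1/4$.

Now let $0<|\rho|\le1/4$ and fix $\tau$. Choose a basis of the symmetric families of degree less than $m$, and let $f_t$ be the vector of its images under $\Lambda_t$. These functions are bounded, and $\|f_t-f_0\|_\infty\le Ct$.

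By Lemma 2, the entries of $f_0$ are linearly independent. They are analytic and $\pi^0_\tau$ has a density, so they are also independent in $L^2(\pi^0_\tau)$. Let $\Gamma_t=\int f_tf_t'\,d\pi^0_\tau$, and let $g_\tau>0$ be the smallest eigenvalue of $\Gamma_0$. For $t\le cg_\tau$, set

$$
h_\tau=f_t'\,\Gamma_t^{-1}\int(f_0-f_t)\,d\pi^0_\tau,\qquad\text{so that}\qquad\|h_\tau\|_\infty\le Ct/g_\tau .\tag{5}
$$

This gives (4) for symmetric families. By D1, a permutation preserving $a$ also preserves $\mu$. Averaging a family over these permutations does not change its image under $\Lambda_t$ or $\Lambda_0$, so (4) holds for all families of degree less than $m$.

There are finitely many configurations, so $\min_\tau g_\tau>0$. Lemma 3 therefore applies with $m_\tau=m$ and $t=c\min\{1,|\rho|^{-m}J^{-1/2}\}$. It gives the second term of $r_m$. Taking $\rho=N^{-1/(2m)}$ gives the bound on the supremum. Without D2, use Lemma 2(a). ∎

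A continuous index produces nearly tied neighbours, which help to estimate $\delta$. They do not restore the parametric rate.

**Theorem 2.** *In place of D1 and D2, suppose that $z'\beta^0$ has a bounded density and that $\pi^0_\tau$ does not depend on $\tau$. For every $n\ge2$ and $\eta>0$, there are $c,\alpha>0$ such that, for large $N$,*

$$
\sup_\rho R_N(\rho)\ge cN^{-1/2+\alpha}.
$$

*For $n=2$, the right-hand side can be taken to be $cN^{-2/5}$.*

**Proof of Theorem 2:** See the Appendix.

This is compatible with the rates of Kyriazidou (1997), because $\mathcal M_\eta$ does not require the selection term to vary smoothly with the index difference.

### 2.3 Estimation at the Optimal Rate

We now show that the degrees in Lemma 2(c) and (d) are sharp. For $n\ge4$, use the first $k=4$ individuals and the cubic

$$
F_{a,\rho}(\xi)=\det[\mathbf 1,\ a,\ \xi,\ \xi^2+\rho a\xi],\tag{6}
$$

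where products of vectors are taken entry by entry. For $n=3$, use $k=3$ individuals with distinct indices and the sextic

$$
F_{a,\rho}(\xi)=\mathcal V(\xi)\Big\{\prod_{i<j}(\xi_{ij}+\rho b_{ij})-\rho^3B\Big\},\tag{7}
$$

$$
b_{ij}=a_{ij}-\frac2{a_{ij}},\qquad B=\frac{4+\sum_{i<j}a_{ij}^2}{\mathcal V(a)} .
$$

Both are homogeneous of degree $m$ in $(\xi,\rho)$. For a single polynomial, write $T$ for $T_{\{1,\dots,k\}}$.

**Lemma 4.** *Both polynomials are invariant and satisfy $TF_{a,1}\equiv0$. The cubic is harmonic.*

**Proof of Lemma 4:** See the Appendix.

Call $\tau$ *regular* if its first $k$ individuals have distinct values of $z$. Stack their data in $y,X,Z$. For trial values of the parameters, define

$$
\psi=d_1\cdots d_k\,(H_{-\bar\sigma^2}F_{Z\bar\beta,\bar\rho})(y-X\bar\delta).
$$

For $\rho\ne0$, introduce the coordinates

$$
\omega=(\omega_1,\omega_2,\omega_3,\omega_4)=\Big(\frac{\delta-\bar\delta}\rho,\ \bar\beta-\beta,\ \frac{\bar\rho}\rho-1,\ \frac{\sigma^2-\bar\sigma^2}{\rho^2}\Big).
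$$

By (2) and homogeneity,

$$
E[\psi\mid\tau]=\rho^mM_\tau(\omega),\qquad
M_\tau(\omega)=\int T\big[(H_{\omega_4}F_{a+Z\omega_2,\,1+\omega_3})(\cdot+X\omega_1)\big]\,d\pi_\tau .\tag{8}
$$

For $k=4$ two coordinates are redundant, since $F$ is harmonic and $F_{\bar a,\bar\rho}=(\rho/\bar\rho)F_{\bar\rho\bar a/\rho,\,\rho}$. In that case we fix $\omega_3=\omega_4=0$, drop them from $\omega$, and put $\omega_2=\bar\rho\bar\beta/\rho-\beta$. Then $E[\psi\mid\tau]=(\rho/\bar\rho)\rho^3M_\tau(\omega)$ for $\bar\rho\ne0$.

Let $\ell_\tau$ and $V_\tau$ be the mean and variance of $\varepsilon_1-\varepsilon_2$ given $\tau$ and $d_1d_2=1$. A superscript $0$ denotes their values at the reference.

**Assumption R:** At the reference, the following matrices have full column rank:

(i) the matrix with rows $((x_1-x_2)',\ell^0_\tau)$, one for each configuration;

(ii) the Jacobian of $M=(M_\tau)_{\tau\text{ regular}}$ at $\omega=0$.

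The estimator has two steps and uses a small constant $\kappa>0$.

**Step 1:** For each $\tau$, average $y_1-y_2$ over the locations with configuration $\tau$ and $d_1d_2=1$. Regress these averages on the rows in R(i) to obtain $(\tilde\delta,\tilde\rho)$. For one fixed $\tau$, let $\hat S^2$ be the sample variance of the same differences, and put $\tilde\sigma^2=\hat S^2/2+\tilde\rho^2(1-V^0_\tau/2)$.

**Step 2:** Minimise $\sum_{\tau\text{ regular}}\big(J^{-1}\sum_j1\{\tau_j=\tau\}\psi_j\big)^2$ over the set

$$
|\bar\delta-\tilde\delta|\le\kappa|\tilde\rho|,\quad
|\bar\beta-\beta^0|\le\kappa,\quad
|\bar\rho-\tilde\rho|\le\kappa|\tilde\rho|,\quad
|\bar\sigma^2-\tilde\sigma^2|\le\kappa\tilde\rho^2 .
$$

Let $\hat\delta$ be the minimising $\bar\delta$, projected on the unit ball. Put $\hat\delta=0$ if Step 1 is undefined.

**Theorem 3.** *Let $n\ge3$, assume D1, and take $m=6$ for $n=3$ and $m=3$ for $n\ge4$.*

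*(i) Under R, there are $\kappa,\eta,C>0$ such that $E|\hat\delta-\delta|\le C\,r_m(\rho,N)$ for all $N$ and every model in $\mathcal M_\eta$.*

*(ii) Suppose that $x$ and $z$ each have a nonsingular covariance matrix, and that $z$ takes $K\ge p+q+4$ values. For the given $\beta^0$, Assumption R holds on a set of references $\pi^0$ that is open and dense in total variation.*

**Proof of Theorem 3:** See the Appendix.

Under D1, D2 and R, it follows that $R_N(\rho)\asymp r_m(\rho,N)$ for every sufficiently small fixed $\eta$. Differencing with no selection correction has error $O_p(|\rho|+N^{-1/2})$. Hence no correction improves its worst-case order while $|\rho|\le N^{-1/(2m)}$. Yet Step 1 detects selection as soon as $\sqrt N|\rho|\to\infty$, by inequality (9) below. There is thus a wide range in which selection bias is detectable and dominates sampling error, but cannot be reduced in order.

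## 3 Conclusion

This paper has shown that weak selection is the hardest case for spatial differencing in the normal model. Under our conditions on finitely supported covariates, the optimal uniform exponent is $0$ for pairs, $1/12$ for triples and $1/6$ for all larger fixed sizes. These exponents come from the lowest degree at which both sub-location effects can be eliminated.

The estimator is local, since it uses the reference to choose its search region. We do not claim that it attains the rates over all effect distributions at once. For a continuous index we have proved a polynomial loss, and the exact exponent remains open.

## Appendix

**Proof of Lemma 1:** The first part is the classical argument of Ostrowski (1946). Suppose that $\sum_\nu E_\nu\prod_i\Phi_i^{\nu_i}=0$ is a nontrivial relation with $E_\nu\in\mathcal F$. Choose one whose leading monomial is least in graded lexicographic order, and make its leading coefficient one. Its degree is some $r\ge1$.

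Let $\mathbf e_i$ denote the coordinate vectors. Differentiation removes the leading monomial, so by minimality

$$
\frac{dE_\nu}{d\theta}+\sum_i(\nu_i+1)E_{\nu+\mathbf e_i}\phi_i=0\quad\text{for every }\nu .
$$

The coefficients of degree $r$ are therefore constants. Choose $\nu$ so that some $\nu+\mathbf e_i$ is the leading exponent. Integrating shows that $\sum_ic_i\Phi_i\in\mathcal F$ for constants $c_i$ that are not all zero.

Let $\theta\to-\infty$. Up to an exponentially small relative error, each nonzero element of $\mathcal F$ equals a rational function times a single exponential $e^{b\theta^2+c\theta}$. Up to such an error, $\sum_ic_i\Phi_i$ equals its nonzero term with the largest index. So $\Phi(-u)/\phi(u)$ has the same form as $u\to\infty$.

This ratio is asymptotic to $1/u$, so the exponential is constant. Its asymptotic series must then be the Laurent series of a rational function. But that series is $\sum_j(-1)^j(2j-1)!!\,u^{-2j-1}$, which diverges for every $u$. ∎

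**Proof of Lemma 3:** Model 0 has $\delta=0$ and effect laws $\pi^0_\tau$. Model 1 has $\delta=\rho t\delta_*$ and effect laws $(1+h_\tau)\pi^0_\tau$. These are probability laws, by (4) for the family supported on $A=\emptyset$. Both models have $\beta=\beta^0$, $s=1$, the given $\rho$, and an independent $\gamma$ uniform on $[-L,L]$. Both belong to $\mathcal M_\eta$.

Let $D$ be the set of selected individuals. Let the rows of $O_A$ be an orthonormal basis of the contrasts in $\mathbb R^A$. The *reduced data* are $(\tau,D,w)$, with $w=O_Dy_D$.

The only other observation is the mean selected outcome, when $D\ne\emptyset$. It equals $\gamma+Y$, where $E|Y|\le C$ and $(Y,\tau,D,w)$ is independent of $\gamma$. Replacing it by $\gamma$ changes the law of the sample by at most $CJ/L$ in total variation. Since $L$ is arbitrary, it suffices to compare the reduced data.

Fix $\tau$ and $A$, and put $\zeta=O_A\varepsilon_A$. Let $\varphi$ be the standard normal density of the relevant dimension. In model 1, the sub-density of $w$ on $\{D=A\}$ is

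$$
p_1(w)=\varphi(w)\,E_0\big[1\{D=A\}(1+h_\tau)\,G(w,\zeta+tO_A\mu_A)\mid\tau\big],
$$

where $G(w,\zeta)=\exp(\rho w'\zeta-\rho^2|\zeta|^2/2)$. The sub-density $p_0$ is obtained by setting $t=0$ and $h_\tau=0$.

Expand $G$ in $\rho$ through order $m_\tau-1$. The Taylor polynomial has degree less than $m_\tau$ in $\zeta$, and

$$
1\{D=A\}=\sum_{A'\supseteq A}(-1)^{|A'\setminus A|}\prod_{i\in A'}d_i .
$$

So (4) shows that it contributes equally to $p_0$ and $p_1$. If $|A|\le1$, there are no contrasts and $p_0=p_1$. Otherwise, since $|\rho|\le1/4$, the Taylor remainder $\mathcal R$ satisfies

$$
|\mathcal R|+|\nabla_\zeta\mathcal R|\le C|\rho|^{m_\tau}(1+|w|+|\zeta|)^{2m+1}e^{(|w|^2+|\zeta|^2)/8}.
$$

As $\zeta$ is standard normal and $\mu$ is bounded,

$$
|p_1-p_0|(w)\le C(t+\|h_\tau\|_\infty)|\rho|^{m_\tau}\varphi(w)(1+|w|)^{2m+1}e^{|w|^2/8}.
$$

Also $P_0(D=A\mid\tau)\ge c$, because the indices are bounded and there are finitely many reference laws. Jensen's inequality conditional on $D=A$ gives $p_0(w)\ge c\varphi(w)e^{-C|w|}$. Therefore

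$$
\sum_A\int\frac{(p_1-p_0)^2}{p_0}\le C(t+\|h_\tau\|_\infty)^2\rho^{2m_\tau}.
$$

The Kullback–Leibler divergence between the reduced samples is thus at most $Cc_0$. For small $c_0$ and large $L$, Pinsker's inequality bounds the total variation distance between the full samples by $3/4$. The two risks of any estimator then sum to at least $|\rho|t/4$. ∎

**Proof of Theorem 2:** Take any unit vector $\delta_*$. The vector $a$ has a bounded density and bounded support. Its entries are almost surely distinct, so every family is symmetric.

Use construction (5) with a fixed basis of the families of degree at most one. The determinant of $\Gamma_0$ is real-analytic in $a$, since $\Phi$ and $\phi$ are bounded on horizontal strips of the complex plane. By Lemma 2(a), it is not identically zero.

For such an analytic function, the part of a compact set where its absolute value is below $u$ has measure at most $Cu^b$, for some $b>0$. This follows by writing it locally as a unit times a monic polynomial in one direction, using Weierstrass preparation. Since $g_\tau\ge c\det\Gamma_0$, we obtain $P(g_\tau<u)\le Cu^b$.

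Put $t=c_1u$ with $c_1$ small. Where $g_\tau\ge u$, use (5) and $m_\tau=2$. Elsewhere use $h_\tau=0$ and $m_\tau=1$. Then

$$
E[(t+\|h_\tau\|_\infty)^2\rho^{2m_\tau}]\le Cc_1^2(\rho^4+u^{2+b}\rho^2).
$$

Lemma 3 applies with $\rho=J^{-1/4}$ and $u=J^{-1/(4+2b)}$. It gives the bound $cJ^{-1/4-1/(4+2b)}$, which proves the first claim.

For $n=2$, put $W=\phi_1\Phi_2-\Phi_1\phi_2$. With $m_\tau=2$, condition (4) asks that $h_\tau$ be orthogonal to $1,\Phi_1,\Phi_2,\Phi_1\Phi_2$ and that

$$
\int h_\tau W\,d\pi^0=-t\mu_{12}\int\Phi_1\Phi_2\,d\pi^0 .
$$

The functions $1,\ \Phi_1,\ (\Phi_1-\Phi_2)/a_{12},\ \Phi_1\Phi_2,\ W/a_{12}$ are uniformly bounded. They extend continuously to $a_1=a_2$, where they become $1,\Phi,\phi,\Phi^2,\phi'\Phi-\phi^2$. By Lemma 1 they are linearly independent for every $a$. Their Gram matrix is therefore uniformly invertible for bounded $a$, and there is a solution with $\|h_\tau\|_\infty\le Ct/|a_{12}|$.

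Take $\rho=J^{-1/5}$ and $t=c_1\rho$. Use this solution where $|a_{12}|\ge\rho$, and $h_\tau=0$, $m_\tau=1$ elsewhere. The expectation in Lemma 3 is at most

$$
Ct^2\big\{\rho^2P(|a_{12}|<\rho)+\rho^4E[a_{12}^{-2};|a_{12}|\ge\rho]\big\}\le Cc_1^2\rho^5 .
$$

Hence $R_N(\rho)\ge c\rho^2=cJ^{-2/5}$. ∎

**Proof of Lemma 4:** Invariance of (6) follows by column operations. Write it as $\sum_{i\ne j}f_{ij}\xi_i(\xi_j^2+\rho a_j\xi_j)$, where $f_{ij}=\det[\mathbf 1,a,\mathbf e_i,\mathbf e_j]$ is antisymmetric. Its Laplacian is $2\det[\mathbf 1,a,\xi,\mathbf 1]=0$. For $i\ne j$,

$$
T[\xi_i(\xi_j^2+a_j\xi_j)]=-\theta\lambda_i\lambda_j\prod_{l=1}^4\Phi_l .
$$

This is symmetric in $i,j$, so every antisymmetric combination vanishes.

The sextic is invariant by construction. Put

$$
g(u)=\prod_{i<j}(a_{ij}u_{ij}-2)-4,\qquad\Psi(u)=g(u)\,\varphi(u-a-\theta\mathbf 1).
$$

Direct differentiation gives $\nabla^2g=-2\sum_{i<j}a_{ij}^2$, so $H_1g=g-\sum_{i<j}a_{ij}^2$. Hence $\mathcal V(a)F_{a,1}(\xi)=\mathcal V(\xi)\,(H_1g)(\xi+a)$. The Hermite identity $P(-\partial)\varphi=(H_{-1}P)\varphi$ and the invariance of $g$ now give

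$$
\mathcal V(a)\,TF_{a,1}=-\int_{u>0}\mathcal V(\partial_u)\Psi(u)\,du .
$$

The polynomial $\mathcal V(\xi)$ is the cyclic sum of $\xi_1\xi_2(\xi_1-\xi_2)$. The integral of the corresponding term is $\int_0^\infty(\partial_1-\partial_2)\Psi(0,0,u_3)\,du_3$.

On $u_1=u_2$, write $\Pi=(a_{13}u_{13}-2)(a_{23}u_{23}-2)$. There $g=-2\Pi-4$ and $(\partial_1-\partial_2)g=2a_{12}\Pi+4a_{12}$. Consequently

$$
(\partial_1-\partial_2)\Psi=\{(\partial_1-\partial_2)g+a_{12}g\}\,\varphi=0
$$

on that plane. The other two terms vanish by symmetry. ∎

**Proof of Theorem 3(i):** For $r\in\{2,k\}$, consider the sample averages of $1\{\tau_j=\tau\}\,d_1\cdots d_r$ times a monomial of degree at most $m$ in $y_2-y_1,\dots,y_r-y_1$. Let $U$ be the largest absolute sampling error among these finitely many averages. Then $EU^2\le C/J$.

Fix small $\eta_0,u_0>0$, and let $\eta\le\eta_0$. The event $U>u_0$ contributes at most $C/J$ to the risk. We work on its complement, where the cell frequencies in Step 1 are bounded away from zero.

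The population cell mean in Step 1 is $(x_1-x_2)'\delta+\rho\ell_\tau$, and the cell variance is $2s^2+\rho^2V_\tau$. The quantities $\ell_\tau,V_\tau$ are smooth functions of integrals of bounded functions of $\theta$, so they lie within $C\eta$ of their reference values. By R(i),

$$
|\tilde\delta-\delta|+|\tilde\rho-\rho|\le C_1(\eta|\rho|+U),\qquad
|\tilde\sigma^2-\sigma^2|\le C_1(\eta\rho^2+U),\tag{9}
$$

where $C_1$ does not depend on $\eta$ or $\kappa$. The constraint in Step 2 then gives

$$
|\hat\delta-\delta|\le C(|\rho|+U).\tag{10}
$$

Lemma 4 gives $M(0)=0$ in every model. The Jacobian of $M$ is continuous in $(\omega,\beta,\pi)$ and does not involve $\rho$. By R(ii), after reducing $\eta_0$ if necessary, there is $\kappa_0>0$ such that

$$
|M(\omega)|\ge c|\omega|\quad\text{for }|\omega|\le\kappa_0,\tag{11}
$$

uniformly over $\mathcal M_{\eta_0}$.

Suppose that $\rho\ne0$ and $U\le\eta\rho^2$. Choose $\kappa$ small, and then $\eta$ small relative to $\kappa$. By (9), the search set contains a point with $\omega=0$. All its points satisfy $|\omega|\le\kappa_0$ and $1/2\le\bar\rho/\rho\le2$, and their index gaps in regular configurations are bounded away from zero.

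The coefficients of $\psi$, as a polynomial in outcome differences, are thus bounded on the search set. Sample and population moments differ there by at most $CU$. Comparing the minimiser with the point $\omega=0$, and using (8) and (11), gives $|\rho|^m|\hat\omega|\le CU$. Hence

$$
|\hat\delta-\delta|\le C|\rho|^{1-m}U .\tag{12}
$$

If instead $U>\eta\rho^2>0$, then $|\rho|<U/(\eta|\rho|)$, and (12) follows from (10) with a larger constant. Taking expectations in (10) and (12) proves the claim. ∎

Part (ii) requires one more calculation. Let $\dot F$ be the derivative at $\omega=0$, in a direction $\dot\omega$, of the polynomial inside $T$ in (8). Write $\mu=X\dot\omega_1$, $\dot a=Z\dot\omega_2$, $l=\dot\omega_3$ and $\nu=\dot\omega_4$, with $l=\nu=0$ when $k=4$.

**Lemma 5.** *Suppose that $a_1,\dots,a_k$ are distinct and $T\dot F\equiv0$. Then $\mu$ and $\dot a$ are multiples of $\mathbf 1$, and $l=\nu=0$.*

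**Proof of Lemma 5:** For $k=4$,

$$
\dot F=\mu'\nabla F_{a,1}+\det[\mathbf 1,\dot a,\xi,\xi^2+a\xi]+\det[\mathbf 1,a,\xi,\dot a\xi].
$$

Equation (3) applies to each component of $\dot F$, so $\dot F$ vanishes on the axes. At $\xi=u\mathbf e_i$, it equals

$$
(u^2+a_iu)\det[\mathbf 1,a,\mu,\mathbf e_i]+u\det[\mathbf 1,a,\mathbf e_i,a\mu].
$$

Thus both $\mu$ and $a\mu$ lie in the span of $\mathbf 1$ and $a$. Since $\mathbf 1,a,a^2$ are independent, $\mu$ is a multiple of $\mathbf 1$.

The first term of $\dot F$ now vanishes by invariance. The second is annihilated by $T$, as in Lemma 4. The third is $-\sum_{i<j}f_{ij}\dot a_{ij}\xi_i\xi_j$, with every $f_{ij}\ne0$. So (3) gives $\dot a_{ij}=0$.

For $k=3$, write $F_{a,1}=\mathcal VQ$. Then

$$
\dot F=\mu'\nabla F_{a,1}+\tfrac\nu2\nabla^2F_{a,1}+\mathcal V\dot Q,
$$

where $\dot Q$ is the derivative of the expression in braces in (7) with respect to $(a,\rho)$. It has degree at most two. So $\dot F$ has degree at most five, and Lemma 2(c) gives $\dot F=0$.

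On the plane $\xi_1=\xi_2$, this says that $\mu_{12}Q+\nu(\partial_1-\partial_2)Q=0$. With $\Pi=(\xi_{13}+b_{13})(\xi_{23}+b_{23})$, we have there

$$
Q=b_{12}\Pi-B,\qquad(\partial_1-\partial_2)Q=2\Pi+b_{12}(b_{23}-b_{13}).
$$

Since $\Pi$ is not constant,

$$
\mu_{12}b_{12}=-2\nu,\qquad\mu_{12}B=\nu b_{12}(b_{23}-b_{13}).\tag{13}
$$

If $\nu\ne0$, then $2B=b_{12}^2(b_{13}-b_{23})$, which simplifies to

$$
(a_{12}^2-4)(a_{13}a_{23}+2)=4 .
$$

By symmetry, the same equation holds for every relabelling. Order the indices so that $a_1>a_2>a_3$. The equations for the pairs $(1,2)$ and $(2,3)$ force $a_{12}>2$ and $a_{23}>2$. The remaining equation is $(a_{13}^2-4)(2-a_{12}a_{23})=4$, whose left side is then negative. Hence $\nu=0$. Since $B\ne0$, (13) and its relabellings give $\mu_{ij}=0$.

It follows that $\dot Q=0$. The three pairwise products of $\xi_{12},\xi_{13},\xi_{23}$ are linearly independent, so the derivative of each $\rho b_{ij}$ is zero. This means that

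$$
\dot a_{ij}=-l\,a_{ij}+4l\,\frac{a_{ij}}{a_{ij}^2+2}.
$$

We have $\dot a_{13}=\dot a_{12}+\dot a_{23}$, while $u/(u^2+2)$ is strictly subadditive for $u>0$. Therefore $l=0$ and $\dot a_{ij}=0$. ∎

**Proof of Theorem 3(ii):** Multiply each row in R(i) by $\int\Phi_1\Phi_2\,d\pi^0_\tau$. The entries of both matrices are then integrals of bounded continuous functions against $\pi^0$, so both rank conditions are open. Along a segment between two references, every minor is a polynomial in the mixing weight. Each condition is therefore dense if it holds at one reference. As two open dense sets have an open dense intersection, we may treat the conditions separately.

For R(i), the vectors $x_1-x_2$ span $\mathbb R^p$. Since $n\ge3$, there are two configurations that begin with the same two support points, and these points can be chosen with different indices. The function $\lambda_1-\lambda_2$ is not constant in $\theta$. Concentrating the two effect laws near suitable points gives different values of $\ell^0_\tau$, and hence full rank.

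For R(ii), the number of columns is at most $p+q+2\le K-2$. Fix a direction $\dot\omega\ne0$. If $(\dot\omega_1,\dot\omega_2)\ne0$, the pair $(x'\dot\omega_1,z'\dot\omega_2)$ is not constant on the support. It must then differ between two support points with different $z$. If $(\dot\omega_1,\dot\omega_2)=0$, take any two points with different $z$.

These two points can be completed in at least $K-2$ ways to a set of $k$ points with distinct $z$. Each such set forms the first $k$ entries of a regular configuration. By Lemma 5, $T\dot F\not\equiv0$ in each of these configurations.

Now choose a reference that maximises the rank $r$ of the Jacobian. If the rank is not full, select $r$ independent rows and a direction $\dot\omega\ne0$ that they annihilate. Since $r<K-2$, some other configuration has $T\dot F\not\equiv0$. Concentrate its effect law near a point where $T\dot F\ne0$. Its row no longer annihilates $\dot\omega$, so the rank increases. This contradicts maximality. ∎
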